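# Multi-Agent Bandit Learning at the Speed of a Rumor: Exact Sums with Short Messages on Every Gossip Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Servers with biased observations can find the best sensor only by averaging over the whole network. When one random pair communicates per time slot, existing short-message schemes pay for this averaging through the spectral gap of the network. We show that the true price is the time $F$ needed to spread a single rumor. On every network of $M$ servers with known activation probabilities, with two-way or one-way links, all servers can compute an exact sum in $F\cdot\mathrm{polylog}(M)$ slots using $O(\log M)$-bit messages. Even unlimited messages require $\Omega(F)$ slots. Our scheme, *FLood-based Aggregation with REsidual correction* (*FLARE*), turns floods into unbiased transfers that conserve the sum, and then repeatedly collects their errors. For $K$ sensors and time horizon $T$, it achieves time-averaged regret $\tilde O(\sqrt{K/(MT)}+F/T)$ under selection fraction constraints with constant slack. We prove that the term $F/T$ is necessary on every undirected graph, up to logarithmic factors.**

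***Index Terms*—Multi-agent bandit learning, gossip algorithms, rumor spreading, first-passage percolation.**

## I. Introduction

Edge servers in an Internet of Things system must learn which sensors deliver data fastest. Leng *et al.* [1], building on the federated bandit of Zhu *et al.* [2], modeled this task with biased observations: the true rate of a sensor is the average of $M$ local means. Only one random pair of servers communicates in each slot. Learning therefore depends on how quickly such a network can add up $M$ numbers.

The known answers are mostly spectral. The cumulative regret bound for DESMA, the scheme of [1], contains a term of order $K/(1-\lambda_2)^2$, where $\lambda_2$ is the second eigenvalue of the gossip matrix. Recent bounds for random links [3] and adversarial rewards [4] also depend on a spectral gap. So do the guarantees for pairwise averaging [5] and its acceleration [6]. The evident obstacle to learning, however, is only that information takes time to travel, and the spreading time $F$ can be polynomially smaller than these spectral quantities.

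Methods that use the spreading time pay elsewhere. Forwarding every server's record, as in [7], needs messages that grow linearly with $M$. The closest result to ours is due to Mosk-Aoyama and Shah [8], who estimate a sum with short messages to relative error $\epsilon$ in $\tilde O(F/\epsilon^2)$ time. At the accuracy that bandit learning requires, this cost multiplies the leading regret term. Narayanan [9] beats the spectral gap by non-convex updates on graphs with one sparse cut. The short-message algorithms of [10] let nodes choose whom to call, which random activation forbids.

Reaching $F$ on every network raises three challenges. First, a rumor is fast because it is copied, whereas a sum must count each term exactly once. Second, routes cannot be fixed in advance, because fast paths consist of whichever links happen to be activated. Third, $M$ simultaneous rumors do not fit into short messages.

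In this paper, we overcome these challenges with a scheme called *FLARE*. Our contributions are as follows.

- **Algorithm Design:** We convert floods into random transfers that conserve the sum exactly and are correct in expectation (Section III).
- **Exact Summation:** FLARE computes exact sums with $O(\log M)$-bit messages in $F\cdot\mathrm{polylog}(M)$ slots (Theorem 1). To our knowledge, it is the first short-message gossip algorithm that is optimal up to polylogarithmic factors on every network. It needs no symmetry, so it also covers the one-way model used for consensus on digraphs [11].
- **Optimal Regret:** On every undirected graph, the network contributes $\tilde\Theta(\min\{1,F/T\})$ to the time-averaged regret (Theorems 2 and 3). Section V gives examples where this improves the earlier bounds polynomially.

## II. System Model and Problem Formulation

### A. Basic Model

There are $M\ge2$ servers, $K\ge2$ sensors, and a known horizon of $T\ge2$ slots, indexed from $0$. In slot $t$, server $m$ selects a sensor $a_m(t)=k$. It then observes an independent sample in $[0,1]$ with unknown mean $\mu_{m,k}$. The true rate of sensor $k$ is $\mu_k\triangleq\frac1M\sum_m\mu_{m,k}$, and its gap is $\Delta_k\triangleq\max_j\mu_j-\mu_k$.

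Logarithms are natural unless marked. We write $\mathrm{polylog}(M)$ for $C\log^C(2M)$ with an absolute constant $C$. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

### B. Pairwise Communication Setting

After the selections of each slot, one link is activated, independently of everything else.

- In the *two-way model* of [1], [2], the link is a uniformly random edge of a connected graph $G$ with edge set $E$. Its endpoints exchange messages.
- In the *one-way model*, the link is an ordered pair $(u,v)$ drawn with probability $r_{uv}$. Server $u$ learns $v$ and sends it one message, with no reply. The probabilities are arbitrary, provided that the links with $r_{uv}>0$ form a strongly connected digraph.

Place the slots at the points of a rate-one Poisson process, so that the links have independent Poisson clocks. Let $d$ be the shortest-path distance when links have independent exponential lengths $\omega_{uv}$ with their activation rates. By memorylessness, a rumor that starts in a set $U$ and is passed on at every opportunity reaches $v$ at a time distributed as $d(U,v)$. The *spreading time* is

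$$F\triangleq\min\{t:\ \mathbb P(d(u,v)\le t)\ge 1/2\ \text{ for all }u,v\}.\tag{1}$$

By tossing a coin for the direction, the two-way model simulates the one-way model with $r_{uv}=1/(2|E|)$. This doubles $F$, so it suffices to design algorithms for the one-way model.

Servers know their indices, the slot number, and the activation probabilities. They also share a public random sequence that is independent of the data.

### C. Selection Fraction Constraints

Server $m$ has minimum selection fractions $c_{m,k}\ge0$, with slack $s_m\triangleq1-\sum_kc_{m,k}>0$. Let $s\triangleq\min_ms_m$. As in [12], we call a policy *admissible* if

$$\mathbb P(a_m(t)=k\mid\text{the past})\ge c_{m,k}\quad\text{for all }m,k,t.\tag{2}$$

This implies the long-run constraints of [1]. When all $c_{m,k}=0$, every policy is admissible and we recover the problem of [2].

### D. Problem Formulation

The best admissible reward of server $m$ is $R_m^*\triangleq\sum_kc_{m,k}\mu_k+s_m\max_k\mu_k$. We aim to minimize the time-averaged regret

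$$\mathrm{Reg}_m(T)\triangleq R^*_m-\frac1T\sum_{t=0}^{T-1}\mathbb E[\mu_{a_m(t)}].\tag{3}$$

As in DESMA, a message may carry $O(K)$ numbers. We also require these numbers to have logarithmic length.

## III. Algorithm Design

### A. Couriers

Each server has a *delivered* register and a *residual* register. A *courier* from $u$ is a random procedure that takes an amount $\alpha$ held by $u$. It adds $\alpha\nu(z)$ to the delivered register and $\alpha\xi(z)$ to the residual register of every server $z$. Here $\nu\ge0$ and $\xi$ are random integer vectors, independent of $\alpha$, such that

$$\sum_z\big(\nu(z)+\xi(z)\big)=1\ \text{ always},\qquad\mathbb E[\xi]=0.\tag{4}$$

A courier may deliver too much or too little, but its error stays recorded in the network.

We build couriers from floods. A successful flood typically has few indispensable transmissions. The connections between consecutive ones are typically likely enough to be made dependable by repetition. A route thus consists of a few moves on which both ends can agree.

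No server knows whether it lies on the successful route. Each possible move is therefore made at random, with the right probability. The moves then fail to line up, and what is left over is $\xi$. Appendices A and B give the construction.

### B. Summation by Residual Correction

Server 1 is the *root*. A *pass* moves all amounts toward the root in $I\triangleq\lceil\log_2M\rceil+1$ stages. Each stage halves an upper bound on the expected number of non-root servers that hold anything.

The couriers of each stage, and a number $L=\mathrm{polylog}(M)$, are fixed in advance from the activation probabilities. A random number $U_z$ decides whether server $z$ may accept deliveries. All couriers in a run use the same $U_z$, which makes their deliveries merge.

**Algorithm 1** FLARE summation of one bit per server

1. Each server puts its bit in its residual register. The root sets its total to $0$.
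2. Repeat the following pass $\lceil2\log_2M\rceil$ times.
   - Each server $u$ empties its residual register into its *holding* $h_u$.
   - For stage $i=1,\dots,I$:
     - Each $u$ rounds $h_u$, randomly and without bias, to an adjacent multiple of $LM^{-4}$.
     - In each of $L$ independent *runs*, every $z$ draws $U_z$ uniformly from $[0,1]$, and every $u$ with $h_u\ne0$ sends $h_u/L$ by its stage-$i$ courier.
     - The delivered registers become the new holdings and are cleared.
   - Only the root now holds anything. It moves its holding into its total.
3. The root rounds its total to the nearest integer and spreads the result as a rumor.

***Remark 1.*** Applying an unbiased estimator repeatedly to its own residual goes back to Halton's sequential Monte Carlo method [13]. Using sampled landmarks to limit load recalls Thorup and Zwick [14], and our exponential prices come from online routing [15]. Russo's formula and the decomposition of a connection at its pivotal edges are standard in percolation [16], as is the BK inequality [17]. Lemma 1 follows the martingale approach of Kesten [18].

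### C. Online Learning under Selection Fraction Constraints

We combine Algorithm 1 with standard phased elimination [19]. Let $\ell\triangleq\log(2KT)$.

**Algorithm 2** FLARE association for server $m$

Let the active set $\mathcal S$ initially contain all sensors. In every slot, select sensor $k$ with probability $p_{m,k}\triangleq c_{m,k}+s_m\mathbb 1\{k\in\mathcal S\}/|\mathcal S|$. In epoch $j=1,2,\dots$:

1. For $\lceil30|\mathcal S|\ell4^j/(sM)\rceil$ slots, record the value $(\text{observation})\cdot\mathbb 1\{a_m(t)=k\}/p_{m,k}$ for each $k\in\mathcal S$.
2. For each $k\in\mathcal S$, round the mean of these values to the nearest multiple of $2^{-j}$.
3. Sum the rounded means over all servers, using Theorem 1 with $\delta=T^{-2}$. Divide by $M$ to obtain $\hat\mu_k$.
4. Remove from $\mathcal S$ every $k$ with $\hat\mu_k<\max_{k'\in\mathcal S}\hat\mu_{k'}-2^{1-j}$.

## IV. Theoretical Analysis

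Complete proofs are given in the appendices.

### A. Exact Sums in the Spreading Time

***Theorem 1.*** Consider any two-way or one-way network in which each server holds $n$ integers of $b$ bits each. For every $\delta\in(0,1/2)$, FLARE gives all servers the $n$ coordinatewise sums exactly, with probability at least $1-\delta$, within

$$F\cdot\mathrm{polylog}(M)\cdot\log(nb/\delta)$$

slots. Its messages have $O(nb+\log M)$ bits.

Conversely, any protocol that gives all servers the sum of $M$ bits with error probability at most $1/8$ needs at least $F/4$ slots, whatever its message length.

***Remark 2.*** Up to logarithmic factors, adding is as easy as broadcasting on every network. For example, numbers in $[0,1]$ can be averaged to precision $\epsilon$ with $O(\log(M/\epsilon))$-bit messages in $F\cdot\mathrm{polylog}(M)\cdot\log\log(4/\epsilon)$ slots, with constant success probability.

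### B. Upper Bound on the Regret of Each Server

***Theorem 2.*** On any two-way or one-way network, Algorithm 2 is admissible and uses messages of $O(K\log(KMT))$ bits. For every server $m$,

$$\mathrm{Reg}_m(T)=O\!\left(\frac{s_m}{T}\Big[\min\Big\{\sqrt{\frac{KT\ell}{sM}},\ \sum_{k:\Delta_k>0}\frac{\ell}{sM\Delta_k}\Big\}+F\cdot\mathrm{polylog}(M)\cdot\ell\Big]\right).$$

***Remark 3.*** For constant slack, the learning term is $\tilde O(\sqrt{K/(MT)})$. This is smaller by a factor of order $M$ than the learning term in [1]. The network term is additive, has no spectral factor, and depends only logarithmically on $K$.

### C. Lower Bound on Every Graph

***Theorem 3.*** There is an absolute constant $c_0>0$ with the following property. In the two-way model on any connected graph, there is a server $m$ such that every admissible policy, even with unlimited messages, satisfies

$$\mathrm{Reg}_m(T)\ge c_0\,s_m\min\Big\{1,\frac{F}{T\log^3(2M)}\Big\}$$

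on some instance.

***Remark 4.*** Suppose that all $c_{m,k}=0$ and $MT\ge K$. Servers with identical local means can be simulated by one learner that makes $MT$ selections. Every such learner has cumulative regret $\Omega(\sqrt{KMT})$ on some Bernoulli instance [20]. Hence, on every connected graph, the minimax regret of the worst server is

$$\tilde\Theta\Big(\min\Big\{1,\ \sqrt{\frac{K}{MT}}+\frac FT\Big\}\Big).$$

Messages of DESMA's size attain this rate, and longer messages do not improve it.

## V. Comparison on Example Networks

Let $\mu_G$ be the algebraic connectivity of $G$, and let $R_G$ be the largest effective resistance of an edge. Pairwise averaging has time scale $1/(1-\lambda_2)=2|E|/\mu_G$ [5]. The guarantee for accelerated gossip has time scale $|E|\sqrt{R_G/\mu_G}$ [6]. Aggregation along a fixed spanning tree must wait for each tree edge to be activated. The table gives the resulting numbers of slots, up to logarithmic factors.

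| Graph | Pairwise averaging | Accelerated gossip | Fixed tree | FLARE, and lower bound |
|---|---|---|---|---|
| Complete graph | $M$ | $M$ | $M^2$ | $M$ |
| Cycle | $M^3$ | $M^2$ | $M^2$ | $M^2$ |
| Complete binary tree | $M^2$ | $M^{3/2}$ | $M$ | $M$ |
| Two cliques joined by a perfect matching | $M^2$ | $M^{3/2}$ | $M^2$ | $M$ |

In the last row, $|E|=M^2/4$, $\mu_G=2$, and $R_G=\Theta(1/M)$. A rumor fills its clique in $O(M\log M)$ slots and then crosses the matching in $O(M)$ further slots. On this graph, the spectral term in the regret bound of [1] has order $KM^4/T$. The network term of Theorem 2 is $\tilde O(M/T)$.

## VI. Conclusion

We showed that the spreading time determines the cost of both exact summation and bandit learning under random pairwise communication, up to logarithmic factors. Short messages suffice for both tasks.

The result concerns communication time and has three limitations. The couriers depend on known activation probabilities. We do not bound the offline computation needed to construct them. Finally, the exponent in $\mathrm{polylog}(M)$ is large and not optimized, so the comparisons in Section V are asymptotic.

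## Appendix A. Floods in Relay Networks

For the upper bound of Theorem 1, we use the one-way model. We assume that $M$ exceeds a large absolute constant, since otherwise all inputs can simply be flooded. Let $\rho_*\triangleq3F/M$. The letter $\Lambda\ge\log M$ denotes a parameter, and the exponents in $\Lambda^{O(1)}$ are absolute.

A *relay network* is a directed acyclic graph whose vertices, called *points*, lie in $O(M)$ layers. Each server hosts at most one point per layer. Arcs join consecutive layers, and one point $o$ is the *origin*. There are two kinds of arcs.

- A *sure* arc always has two parallel copies.
- A *random* arc $e$ has an intensity $w_e$. At *level* $\theta\le0$, its number of copies is Poisson with mean $w_e\exp\theta$, independently of the other arcs.

An arc from server $u$ to a different server $v$ is a *link arc*. It must be random, with intensity at most $\rho_*r_{uv}$. An arc is *open* if it has a copy, and we couple the levels monotonically.

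Write $x\to y$ if an open path leads from $x$ to $y$. The *flood* from $x$ is the set of such points $y$. A server *relays* a flood if it hosts a reached point that has an outgoing link arc.

We attach *items* to points and to random arcs. There are $M^{O(1)}$ items, with at most one per arc. An item on a point is *available* if the point is reached. An item on an arc is available if the arc is open and its tail is reached. Given weights $\psi_i\in[0,1]$, let $Y$ be the total weight of the available items. Let $\mathrm{val}_\theta(x)$ be the mean of $Y$ for the flood from $x$ at level $\theta$.

The first lemma shows that a bound on means at one level gives a tail bound slightly below it.

***Lemma 1.*** Let $0<\epsilon\le1$, and suppose that $\mathrm{val}_{\theta+\epsilon}(x)\le C$ for all $x$. Then every flood at level $\theta$ satisfies $\mathbb E\exp(\epsilon Y/(C+1))\le \mathrm e$.

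*Proof.* Reveal whether each random arc is open at level $\theta$, layer by layer. Let $Z_j$ be the mean of $Y$ given the first $j$ arcs, when the remaining arcs are sampled at level $\theta+\epsilon$. Then $Z_0\le C$, and the last $Z_j$ equals $Y$.

Let $p$ and $p'$ be the probabilities that arc $j$ is open at the two levels. Then

$$Z_j-Z_{j-1}=g\,(\mathbb 1\{\text{arc $j$ is open}\}-p'),$$

where $g$ is determined by the earlier arcs. Opening arc $j$ adds at most its own item and the items of a flood from its head. That flood uses only unrevealed arcs, so $0\le g\le C+1$.

The odds of an open arc with Poisson mean $w$ are $\exp(w)-1$. By convexity, $p'/(1-p')\ge \mathrm e^\epsilon p/(1-p)$. The derivative of $\log(1-p+p\mathrm e^y)$ in $y$ is the probability whose odds are $\mathrm e^yp/(1-p)$. It is therefore at most $p'$ on $[0,\epsilon]$, and so $1-p+p\mathrm e^y\le \mathrm e^{p'y}$ there. Taking $y=\epsilon g/(C+1)$ shows that $\exp(\epsilon Z_j/(C+1))$ is a supermartingale. ∎

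The second lemma lets local coin tosses imitate a choice made with knowledge of the whole flood. Deleting a point also deletes its arcs and the items on them.

***Lemma 2.*** Consider the flood from $o$ at a level $\theta_0\le-1/\Lambda$. Let $\mathcal E$ be an event of probability at least $1/\Lambda$, on which a set $\Sigma$ of at most $\Lambda$ available items is chosen. Then there exist

- a set $X$ of points and weights $\psi_i\in[0,1]$,
- levels $\theta_0\le\theta<\theta+\epsilon\le\theta_0+1/\Lambda$ with $1/\epsilon\le\Lambda^{O(1)}$, and
- an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1/(2\Lambda)$,

such that the network with $X$ deleted satisfies

$$\mathrm{val}_{\theta+\epsilon}(x)\le\Lambda^{O(1)}\ \ \text{for all }x,\qquad \mathbb P(\mathcal E',\,i\in\Sigma)\le\min\{1,4\psi_i\}\,q_i\ \ \text{for all }i.\tag{5}$$

Here $q_i$ is the probability that item $i$ is available from $o$ at level $\theta$ after the deletion.

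*Proof.* Let $N$ be the number of items, and let $f_i\triangleq\mathbb P(\mathcal E,i\in\Sigma)$. Then $\sum_if_i\le\Lambda$. Call $i$ *negligible* if $f_i<1/(6\Lambda N)$. Set

$$h\triangleq\log_2(12\Lambda N),\quad J\triangleq\lceil6\Lambda^2h\rceil,\quad C\triangleq6\Lambda^2J,\quad\epsilon\triangleq\frac1{\Lambda J},\quad\theta^j\triangleq\theta_0+\frac1\Lambda-j\epsilon .$$

We construct sets $\emptyset=X_0\subseteq\dots\subseteq X_J$. Let *system $j$* be the network at level $\theta^j$ with $X_j$ deleted, and let $q_i^j$ be its availability probabilities. Give each non-negligible item the weight $\psi_i^j\triangleq f_i/(f_i+q_i^j)$, and give the other items weight $0$. The origin then has value at most $\sum_if_i\le\Lambda$.

To obtain $X_{j+1}$, scan system $j$ from the last layer to the first. Delete each point whose value, with the deletions made so far, exceeds $C$. All surviving points then have value at most $C$.

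Suppose that $x$ is the first point of $X_{j+1}\setminus X_j$ reached in system $j$, in a fixed order that respects the layers. This event depends only on arcs before the layer of $x$. It is thus independent of the flood from $x$, whose mean weight in system $j$ exceeds $C$. Summing over $x$, system $j$ reaches $X_{j+1}\setminus X_j$ with probability at most $\Lambda/C$.

Now take an open path from $o$ at level $\theta_0$, stopped at its first point in $X_J$. If that point lies in $X_{j+1}\setminus X_j$, the path is also open in system $j$. Hence the original flood meets $X_J$ with probability at most $J\Lambda/C=1/(6\Lambda)$.

Say that a non-negligible item *drops* at $j<J$ if $f_i+q_i^{j+1}<(f_i+q_i^j)/2$. The sequence $f_i+q_i^j$ is nonincreasing and lies in $[f_i,2]$, so each item drops at most $h$ times. We can therefore fix $j$ such that the items dropping at $j$ have total $f$-mass at most $\Lambda h/J\le1/(6\Lambda)$.

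Obtain $\mathcal E'$ from $\mathcal E$ by removing three events: the flood meets $X_J$; $\Sigma$ contains a negligible item; $\Sigma$ contains an item that drops at $j$. Each has probability at most $1/(6\Lambda)$. Take $X=X_{j+1}$, $\theta=\theta^{j+1}$, and $\psi=\psi^j$. The first claim in (5) holds by construction.

On $\mathcal E'$ the flood avoids $X$, so $\mathbb P(\mathcal E',i\in\Sigma)\le\min\{f_i,q_i\}$. If this probability is positive, then $i$ is not negligible and does not drop at $j$. In that case,

$$\min\{f_i,q_i\}\le\frac{2f_iq_i}{f_i+q_i}\le\frac{4f_iq_i}{f_i+q_i^j}=4\psi_iq_i.\qquad∎$$

## Appendix B. Construction of Couriers

A courier runs floods in *waves*, and the floods of one wave run simultaneously. In this appendix we analyze an ideal execution. In it, different floods use independent link arcs, and the jumps defined below never fail. Appendix C realizes this execution with high probability.

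The *size* of a courier is $W\triangleq\|\nu\|_1+\|\xi\|_1+(\text{number of its floods})$. Its *load* on $z$ is the expected number of its floods that $z$ relays. Given prices $\lambda(z)\ge0$, the *cost* of a courier, or of a single flood, is $\sum_z\lambda(z)\,\mathrm{load}(z)$.

***Lemma 3.*** Consider a relay network whose origin is hosted by $u$. Suppose that its items are points of the last layer, called *targets*, which we identify with their servers $z$. Let their weights be $\psi(z)$. Assume that

$$\mathrm{val}_0(x)\le\Lambda\ \text{ for all }x,\qquad\mathrm{val}_{-1/\Lambda}(o)\ge1/\Lambda,$$

and that every flood at level $0$ costs at most $\Lambda$.

Then $u$ has a two-wave courier with cost $\Lambda^{O(1)}$ and $\mathbb E\exp(W/\Lambda^{O(1)})\le \mathrm e$. It delivers only to targets $z$ with $U_z\le\psi(z)$. Here the $U_z$ are independent and uniform, and they affect neither which floods are run nor who relays them.

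*Proof.* **Step 1: few bridges.** Suppose that $o\to z$. A *bridge* for $z$ is an arc with exactly one copy that lies on every open path from $o$ to $z$. Let $D_z$ be the number of bridges, with $D_z=0$ if $z$ is not reached.

The derivative in $\theta$ of the probability that an arc is open equals the probability that it has exactly one copy. Russo's formula therefore gives $\frac{d}{d\theta}\mathbb P(o\to z)=\mathbb ED_z$. By the mean value theorem, some level $\theta_0\in[-1/\Lambda,-1/(2\Lambda)]$ satisfies

$$\sum_z\psi(z)\,\mathbb ED_z\le2\Lambda^2.\tag{6}$$

Steps 2 and 3 take place at this level. Put $D\triangleq\lceil8\Lambda^3\rceil$ and $Q\triangleq4\Lambda^2(D+1)^2$.

**Step 2: likely connections between bridges.** The bridges split the route from $o$ to $z$ into *segments* $(x,y)$. Here $x$ is $o$ or the head of a bridge, and $y$ is the tail of the next bridge or $z$. We ignore segments with $x=y$.

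No single copy separates the ends of a segment, since it would be a further bridge. By Menger's theorem, two paths with no common copy lead from $x$ to $y$. Write $x\Rightarrow y$ for this event.

Call a pair $(x,y)$ *likely* if $\mathbb P(x\to y)\ge1/Q$. We claim that

$$\mathbb P(o\to z,\ D_z\le D,\ \text{some segment is not likely})\le\frac{(D+1)^2}{Q}\,\mathbb P(o\to z).\tag{7}$$

Fix points $x,y$ with $x$ in an earlier layer than $y$. Fix an arc $e$ into $x$ and an arc $e'$ out of $y$. If $x=o$, then $e$ is absent, and if $y=z$, then $e'$ is absent. Conditions on absent arcs are omitted.

Let $\mathcal A$ be the event that $o\to z$, that $e$ and $e'$ are bridges, and that fewer than $D$ bridges precede $e$ and fewer than $D$ follow $e'$. As $(e,e')$ varies, at most $(D+1)^2$ of these events occur together.

Let $S_1$ be the set of points reached from $o$ without using $e$. Let $S_2$ be the set of points that reach $z$ without using $e'$. Each set is taken to be empty if its arc is absent. Condition on $S_1$, $S_2$, and all arcs with tail in $S_1$ or head in $S_2$. These arcs determine the two sets, so the other arcs keep their independent laws.

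On $\mathcal A$, every open path from $x$ to $y$ avoids $S_1\cup S_2$, since otherwise $e$ or $e'$ could be bypassed. Hence

$$\mathcal A=\mathcal A_0\cap\{x\to y\text{ outside }S_1\cup S_2\},$$

where $\mathcal A_0$ is the event that the following conditions hold:

- each of $e,e'$ has exactly one copy;
- the tail of $e$ is in $S_1$, and $z$ is not;
- the head of $e'$ is in $S_2$, and $o$ is not;
- the connection from $o$ to the tail of $e$, and the connection from the head of $e'$ to $z$, each have fewer than $D$ bridges.

The event $\mathcal A_0$ is determined by the conditioning.

The BK inequality [17] states that, for independent Bernoulli variables, the probability that two increasing events occur on disjoint sets of variables is at most the product of their probabilities. It applies to copies of arcs, because a Poisson count is a limit of sums of Bernoulli variables. Applying it outside $S_1\cup S_2$ gives

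$$\mathbb P(\mathcal A,\ x\Rightarrow y)\le\mathbb P(x\to y)\,\mathbb P(\mathcal A).$$

Summing over all $(e,e')$ for which $(x,y)$ is not likely proves (7).

**Step 3: choosing a route.** Call a reached target *good* if it has at most $D$ bridges and all its segments are likely. By (6) and (7), the expected weight of the reached targets that are not good is at most $1/(4\Lambda)+1/(4\Lambda)$. The weight of the good targets thus has mean at least $1/(2\Lambda)$. Its second moment is $\Lambda^{O(1)}$, by Lemma 1 with $\epsilon=1/(2\Lambda)$. By the Paley–Zygmund inequality, it is at least $1/(4\Lambda)$ with probability $\Lambda^{-O(1)}$.

Give each target $z$ a *terminal arc* of intensity $\psi(z)$, leading to a new point at the same server. The event $\mathcal E$ that some good target has an open terminal arc has probability $\Lambda^{-O(1)}$.

We now use new items. Each random arc carries a *hop*, and each likely pair $(x,y)$ gives a *jump*, attached to $x$. On $\mathcal E$, pick a good target with an open terminal arc. Let $\Sigma$ consist of its bridges, its segments, and its terminal arc. These are at most $2D+2$ available items, and they form a walk from $o$ to a terminal point.

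Apply Lemma 2 with a parameter $\Lambda^{O(1)}$ that is at least $2\Lambda$. Denote the resulting weights by $\psi'_i$. Put

$$f'_i\triangleq\mathbb P(\mathcal E',i\in\Sigma),\qquad\eta\triangleq\mathbb P(\mathcal E'),\qquad\kappa\triangleq\lceil1/\eta\rceil.$$

**Step 4: the courier.** Server $u$ puts $\alpha$ in its residual register. In the first wave, it floods the value $\alpha$ through the network with $X$ deleted, at level $\theta$. The terminal arc of $z$ is open when $U_z$ is at most its opening probability, which is at most $\psi(z)$.

Each available item $i$ is *executed* independently with probability $f_i'/(\kappa\eta q_i)$. By (5), this probability is at most $\min\{1,4\psi'_i\}$. Execution subtracts $\kappa\alpha$ from the residual register at the start of the item and adds it to the residual register at the end. For a terminal arc, the amount goes to the delivered register instead.

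For a hop along a link arc, the sender flags the first message that it sends along that arc. For a jump $(x,y)$, the host of $x$ starts $\lceil10Q\log M\rceil$ independent floods from $x$ in the second wave. These use the undeleted network at level $\theta_0$. The host of $y$ credits the amount once, however many of them arrive. All of them miss $y$ with probability at most $M^{-10}$, and the ideal execution credits the amount even then.

Every execution conserves the total. The expected amount moved by item $i$ is

$$\alpha f_i'/\eta=\alpha\,\mathbb P(i\in\Sigma\mid\mathcal E').$$

Since $\Sigma$ is always a walk from $o$ to a terminal point, these expected transfers telescope, and $\mathbb E\xi=0$. This proves (4).

Let $S$ be the number of executed items, and let $Y'$ be the available $\psi'$-weight. For $0\le t\le1$, we have $\mathbb E[\exp(tS)\mid\text{flood}]\le\exp(8tY')$. Lemma 1 and (5) then give $\mathbb E\exp(S/\Lambda^{O(1)})\le \mathrm e$. The size bound follows from

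$$W\le2+(2\kappa+\lceil10Q\log M\rceil)\,S.$$

Each flood, once launched, uses fresh arcs and costs at most $\Lambda$. The total cost is therefore $\Lambda^{O(1)}$. ∎

The next lemma holds for arbitrary prices. It shows that every server has a cheap courier if servers accept deliveries with probability given by their prices.

***Lemma 4.*** There is $B=\mathrm{polylog}(M)$ with the following property. For any prices with $\lambda(1)=1$, every server has a courier with at most four waves such that

$$\text{cost}\le B,\qquad\mathbb EW^2\le B,\qquad\mathbb P(W>B)\le M^{-5}.$$

It delivers to $z$ only if $U_z\le\lambda(z)$. The $U_z$ affect neither which floods are run nor who relays them, and the root never relays. If $\sum_{z\ne1}\lambda(z)<1$, the courier delivers only to the root.

*Proof.* For a set $\mathcal D$ of servers, let $\mathcal N(\mathcal D,\rho)$ be the network with points $(z,j)$, for $z\in\mathcal D$ and $0\le j\le2M$. It has sure arcs from $(z,j)$ to $(z,j+1)$, and link arcs of intensity $\rho r_{uv}$ from $(u,j)$ to $(v,j+1)$. Let $g(\mathcal D,\rho)$ be the maximum, over starting points, of the expected total price of the servers reached at level $0$.

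Start with $\mathcal D=\{z:\lambda(z)<1\}$. Each server outside $\mathcal D$ gets the trivial courier, which delivers to itself.

**Step 1: removing servers with expensive floods.** Suppose that $g(\mathcal D,\rho_*)>1$. Since $g(\mathcal D,0)<1$, some $\sigma\le\rho_*$ satisfies $g(\mathcal D,\sigma)=1$.

Take two copies of $\mathcal N(\mathcal D,\rho)$. For each $z$, join its last point in the first copy to its first point in the second copy by a *gate* arc of intensity $\gamma$. Let the targets be the points of the final layer, with weights $\lambda(z)$. Let $\phi(\rho,\gamma)$ be the largest value at level $0$ of a point in the first layer. This function is continuous and nondecreasing. For $\rho\in[\sigma/2,\sigma]$, it has three further properties.

1. $\phi(\rho,4\gamma)\le4\phi(\rho,\gamma)$. The gate copies split into four independent groups of intensity $\gamma$, and each path uses exactly one gate copy.
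2. $\phi(\rho,\gamma)\le M\gamma$. Each gate is open with probability at most $\gamma$, and it leads to a point of value at most $1$.
3. $\phi(\rho,1)>1/2$. With all gates open, two steps at intensity $\rho$ dominate one step at intensity $\sigma$, so some starting point has value at least $1$. Given the link arcs, the gate on a chosen path is open with probability $1-1/\mathrm e$.

Let $J\triangleq\lceil\log_2(2M)\rceil$ and $\rho_j\triangleq2^{j/J}\sigma/2$ for $0\le j\le J$. Choose $\gamma_j\in[1/(2M),1]$ with $\phi(\rho_j,\gamma_j)=1/2$. Some $j<J$ satisfies $\gamma_{j+1}\ge\gamma_j/2$.

Use the network with parameters $(\rho_{j+1},2^{1/J}\gamma_j)$. At level $0$, every point in its first copy has value at most $\phi(\rho_{j+1},4\gamma_{j+1})\le2$. Every point in its second copy has value at most $1$. A flood costs at most $1$ in the first copy and at most $2$ in the second.

At level $-(\log2)/J$, the parameters become $(\rho_j,\gamma_j)$, so the first point of some server $w$ has value $1/2$. Lemma 3, with $\Lambda=O(\log M)$, gives $w$ a two-wave courier.

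Remove $w$ from $\mathcal D$. Repeat this step until $\mathcal D$ is empty or $g(\mathcal D,\rho_*)\le1$.

**Step 2: the remaining servers.** Let $u\in\mathcal D$. Take the layered network on all servers at intensity $\rho_*$, with origin $(u,0)$. Remove the link arcs that leave servers outside $\mathcal D$. Every flood now costs at most $1$. Let the targets be the last points of the servers outside $\mathcal D$.

At level $-1$, the intensity parameter is $\rho=\rho_*/\mathrm e\ge F/M$. Before the removal, the numbers of steps spent waiting for the links are distributed as the independent variables $\lceil\omega_{vv'}/\rho\rceil$. A shortest path has fewer than $M$ links. By (1), the root is thus reached within $2M$ steps with probability at least $1/2$. The root lies outside $\mathcal D$, so after the removal some target is reached with probability at least $1/2$.

Apply Lemma 2 with $\Lambda=\log M$, where $\Sigma$ consists of one reached target. By (5), the resulting network has values at most $\mathrm{polylog}(M)$ at level $\theta+\epsilon$, and

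$$\mathrm{val}_\theta(o)=\sum_i\psi_iq_i\ge\mathbb P(\mathcal E')/4\ge1/(8\log M).$$

Rescale the intensities so that $\theta+\epsilon$ becomes level $0$. Apply Lemma 3, with private uniform variables in place of the $U_z$. This gives a courier $(\nu^0,\xi^0)$ from $u$, of size $W^0$, that delivers only outside $\mathcal D$.

Each recipient $z$ forwards its amount with a fresh copy of its own courier, of size $W^z$. The composition satisfies (4), and its size is at most $W^0(1+\max_zW^z)$. The exponential bounds of Lemma 3 give the two claimed size bounds. At most $\|\nu^0\|_1$ couriers are launched in the second leg, so the cost is also $\mathrm{polylog}(M)$.

Only servers with price below $1$ ever relay. Finally, if the non-root prices sum to less than $1$, then Step 1 removes no server, and the root is the only target. ∎

## Appendix C. Proof of Theorem 1

We first analyze Algorithm 1, with $L\triangleq\lceil8IB\rceil$.

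**Step 1: choosing the couriers.** For each stage $i$, we define numbers $\pi_i(u)\in(0,1]$ for the non-root servers, starting from $\pi_1\equiv1$. Write $|\pi_i|$ for their sum, and put $A\triangleq6LB$.

For stage $i$, start with $\mathrm{Load}\equiv0$ and maintain the prices

$$\lambda(1)=1,\qquad\lambda(z)=\frac{|\pi_i|}{MA}\exp\big(\mathrm{Load}(z)/A\big)\quad(z\ne1).$$

Process the non-root servers in turn. Give $u$ the courier of Lemma 4 for the current prices, and add $\pi_i(u)$ times its load to $\mathrm{Load}$. The root uses the trivial courier.

Each increment of $\mathrm{Load}(z)$ is at most $B\le A$, and $\mathrm e^y-1\le2y$ on $[0,1]$. Processing $u$ therefore raises the total price by at most $2\pi_i(u)B/A$. The final prices $\lambda_i$ and the final loads thus satisfy

$$\sum_{z\ne1}\lambda_i(z)\le\frac{3B|\pi_i|}{A}=\frac{|\pi_i|}{2L},\qquad\mathrm{Load}(z)\le A\log(3BM).\tag{8}$$

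Set $\pi_{i+1}\triangleq\min\{1,L\lambda_i\}$, so that $|\pi_{i+1}|\le|\pi_i|/2$. Then $|\pi_I|\le1$, and by Lemma 4 the last stage delivers only to the root.

All servers are *eligible* in stage 1. Call $z$ eligible in stage $i+1$ if $U_z\le\lambda_i(z)$ in some run of stage $i$. Prices only increased during the construction, so only eligible servers can hold anything. Non-root servers are eligible independently, with probabilities at most $\pi_{i+1}(z)$.

**Step 2: accuracy of the ideal execution.** For a random vector $h$, define

$$\Phi(h)\triangleq\sum_{u,v}\big|\mathbb E[h_uh_v]\big|.$$

This quantity bounds both $\mathbb E(\sum_uh_u)^2$ and $\sum_u\mathbb Eh_u^2$.

Fix a stage. Let $\bar\nu_u$ and $\bar\xi_u$ be the averages of the courier of $u$ over the $L$ runs, defined whether or not $u$ uses it. They are independent of the holdings $h$ at the start of the stage.

Let $\|\cdot\|_1$ of a matrix denote the sum of its absolute entries. Different runs are independent, $\mathbb E\nu_u$ is a probability vector, and $\mathbb E\xi_u=0$. Within one run, the Cauchy–Schwarz inequality bounds the mean product of two courier sizes by $B$. Hence

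$$\big\|\mathbb E[\bar\nu_u\bar\nu_v^{\top}]\big\|_1\le1+\frac BL,\qquad\big\|\mathbb E[\bar\xi_u\bar\xi_v^{\top}]\big\|_1\le\frac BL .$$

It follows that

$$\Phi\Big(\sum_uh_u\bar\nu_u\Big)\le\Big(1+\frac BL\Big)\Phi(h),\qquad\Phi\Big(\sum_uh_u\bar\xi_u\Big)\le\frac BL\,\Phi(h).$$

Rounding errors are conditionally independent and centered, and each is at most $LM^{-4}\le M^{-3}$. They add at most $M^{-5}$ to $\Phi$ per stage.

The residuals created in successive stages are martingale differences, so their second-moment matrices add. Let $\beta$ and $\beta'$ be the residual vectors before and after a pass. Then

$$\Phi(\beta')\le\frac{IB}{L}\Big(1+\frac BL\Big)^I\big(\Phi(\beta)+IM^{-5}\big)\le\frac14\big(\Phi(\beta)+IM^{-5}\big).$$

Initially $\Phi\le M^2$, so $\Phi\le2M^{-2}$ after the last pass.

By (4), the root's total plus all residuals equals the true sum, apart from rounding. Rounding changes this quantity by at most $M^{-2}$ per stage, and by less than $1/4$ overall. By Markov's inequality, the residuals sum to less than $1/4$ in absolute value, except with probability $32M^{-2}$. The root then obtains the exact sum.

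Every holding vector has $\Phi=O(M^2)$. With probability $1-o(1)$, no holding ever exceeds $M^3$ in absolute value.

**Step 3: realizing the ideal execution.** The servers use the public random sequence to place the slots at the points of a rate-one Poisson process. Put

$$H\triangleq\lceil6A\log(3BM)+5B\log_2M\rceil.$$

In a wave, each transition between layers is allotted time $H\rho_*$. A wave thus lasts $O(HF)$.

At the start of a transition, each server lists the floods that it currently relays. When $(u,v)$ is activated, $u$ picks a position uniformly from $\{1,\dots,H\}$. Suppose that this position holds a flood that has reached the current point of $u$, and that its current link arc to $v$ has Poisson mean $w$. Then $u$ forwards this one flood with probability $w/(\rho_*r_{uv})$.

By Poisson splitting, the numbers of copies are independent across arcs and floods and have the required laws. The real execution can therefore be coupled with the ideal one until a list exceeds length $H$ or a jump fails.

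In one ideal run, the number of floods relayed by $z$ is at most a sum of independent terms, one for each server $u$. The term for $u$ counts the floods of its courier that $z$ relays if $u$ is eligible, and it is zero otherwise. The sum has mean at most $\mathrm{Load}(z)$.

Except with probability $M^{-4}$, every courier in the run has size at most $B$. After truncating the terms at $B$, the Chernoff bound and (8) show that the sum exceeds $H$ with probability at most $2^{-H/B}\le M^{-5}$. There are $\mathrm{polylog}(M)$ runs, and the expected number of jumps is at most $M\cdot\mathrm{polylog}(M)$. The coupling thus succeeds with probability $1-o(1)$.

A message names the owner of the courier, the server that launched the current leg, and, where relevant, the jump and its repetition number. It also carries a flag and one amount. Amounts are multiples of $M^{-4}$ of absolute value $M^{O(1)}$, so a message has $O(\log M)$ bits. If any of these bounds is exceeded, the affected server may act arbitrarily within the message limit.

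The final rumor takes time $O(F\log M)$, by repeating (1). The whole schedule therefore has a fixed length $t^*=F\cdot\mathrm{polylog}(M)$. It contains more than $10t^*$ slots with probability at most $1/10$. All servers thus learn the sum within $\lceil10t^*\rceil$ slots, with probability at least $2/3$.

**Step 4: general inputs.** Sum each of the $nb$ bit positions separately. Run these instances in $\lceil\log_2M\rceil$ batches, where the instances of a batch share the same activations. Messages then have $O(nb+\log M)$ bits. Repeat everything $O(\log(nb/\delta))$ times and take majorities. A union bound over the instances gives error probability at most $\delta$.

**Step 5: the lower bound.** Suppose that a protocol finishes in $t$ slots. Fix $u,v$, and consider two inputs that differ only at $u$. Server $v$ has the same view under both inputs unless a chain of activations leads from $u$ to $v$. Such a chain must therefore occur with probability at least $3/4$. Independently, the $t$-th Poisson point is at most $4t$ with probability at least $3/4$. Hence $\mathbb P(d(u,v)\le4t)\ge9/16$, and $F\le4t$. ∎

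## Appendix D. Proofs of the Regret Bounds

*Proof of Theorem 2.* The selection rule satisfies (2) whatever happens during communication. If epoch $j$ reaches its summation step, then $4^j/s\le MT$. Each local mean is at most $K/s$, so its rounded value has $O(\log(KMT))$ bits. Theorem 1 gives the claimed message length, and each summation takes $t_c=F\cdot\mathrm{polylog}(M)\cdot\ell$ slots.

Suppose that all earlier summations succeeded, so that the servers share the same $\mathcal S$. Before rounding, $\hat\mu_k$ has mean $\mu_k$. It is the average of at least $30|\mathcal S|\ell4^j/s$ independent terms, each lying in $[0,|\mathcal S|/s]$ and having variance at most $|\mathcal S|/s$. By Bernstein's inequality, its error exceeds $2^{-j-1}$ with probability at most $2\exp(-3\ell)$. Rounding adds at most $2^{-j-1}$.

There are at most $T$ epochs. So, except with probability $2/T$, all summations succeed and all errors in epoch $j$ are at most $2^{-j}$. On this event, a best sensor is never removed. Moreover, every sensor that is active in epoch $j$ has gap at most $8\cdot2^{-j}$.

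The quantity $T\,\mathrm{Reg}_m(T)/s_m$ is the expected sum, over all slots, of the mean gap in the active set of server $m$. The exceptional event contributes at most $2$. The summation slots, together with one further slot per epoch, contribute at most $\sum_j8\cdot2^{-j}(t_c+1)=O(t_c)$.

In each remaining slot, give every active sensor the weight $1/|\mathcal S|$. Sensor $k$ receives weight at most $30\ell4^j/(sM)$ in epoch $j$, and it is active only while $2^j\le8/\Delta_k$. It therefore contributes $O(\ell/(sM\Delta_k))$, which proves the gap-dependent bound.

For any $\Delta>0$, the sensors with gap at most $\Delta$ contribute at most $T\Delta$ in total. The others contribute $O(K\ell/(sM\Delta))$. Taking $\Delta=\sqrt{K\ell/(sMT)}$ proves the gap-free bound. ∎

*Proof of Theorem 3.* Let $\tau$ be the largest median of $d(m,U)$ over all servers $m$ and all sets $U$ with $|U|\ge M/2$.

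**Step 1: $F=O(\tau\log^3(2M))$.** Put $J\triangleq\lceil\log_2M\rceil$ and $g\triangleq\lceil3\log_2M\rceil$. Restarting a rumor $g$ times shows that $\mathbb P(d(m,U)>g\tau)\le M^{-3}$ for all such $m$ and $U$.

Generate each edge length as $J$ times the minimum of $J$ independent copies. This preserves its law. It also gives $d\le Jd_j$, where $d_j$ is the distance under the $j$-th copy.

Initially, every server is a center and is assigned to itself. In round $j$, keep the half of the centers, rounded up, that have the most assigned servers. The servers assigned to them form a set $U$ with $|U|\ge M/2$, and this set is independent of $d_j$. Except with probability $M^{-2}$, every server is within $d_j$-distance $g\tau$ of some member of $U$. Assign it to the center of that member.

After $J$ rounds, one center remains. With probability at least $1-JM^{-2}\ge1/2$, every server is within $d$-distance $J^2g\tau$ of it. Since $d$ is symmetric, $F\le2J^2g\tau$.

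**Step 2: two instances.** Choose $m$ and $U$ that attain $\tau$, and let $t_0\triangleq\lfloor\tau/8\rfloor$. The first $t_0$ slots all fall before Poisson time $\tau$ with probability at least $7/8$. Hence, with probability at least $3/8$, no chain of activations leads from $U$ to $m$ before its selection in slot $t_0$.

Consider two deterministic instances. All observations equal $1/2$, except that the servers in $U$ observe sensor 1 as $1$ in the first instance and as $0$ in the second. In the first instance, every sensor other than sensor 1 has gap at least $1/4$. In the second, sensor 1 has gap at least $1/4$.

Couple the activations and the random choices in the two instances. Until $m$ hears from $U$, its conditional probability $p$ of selecting sensor 1 is the same in both. The two conditional regrets in such a slot sum to at least

$$\tfrac14(c_{m,1}+s_m-p)+\tfrac14(p-c_{m,1})=\tfrac14s_m .$$

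By (2), the conditional regret is nonnegative in every other slot. The two values of $T\,\mathrm{Reg}_m(T)$ therefore sum to at least $\frac3{32}s_m\min\{T,\tau/8\}$. Together with Step 1, this proves the theorem. ∎
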